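Claude

*Autonomous unpublished manuscript*

Article

# Relative Frequency Training of Length-Dependent Stochastic Context-Free Grammars: A Short Proof and a Correction

**Abstract:** Weinberg and Nebel state that relative frequencies, counted in a set of parse trees, give a consistent length-dependent stochastic context-free grammar of maximum likelihood. We assume, as their proof does, that lengths are grouped consistently with the grammar and that the factors distributing a length over a right-hand side do not depend on the rule probabilities. Maximality then follows, for every grammar, from one application of the inequality of arithmetic and geometric means. Consistency follows from the pigeonhole principle if the grammar has no cycle $A\Rightarrow^+A$. For grammars with cycles the consistency claim is false in general. Two further short lemmas prove it in exactly the cases in which it holds.

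**Keywords:** stochastic context-free grammar; length-dependency; maximum likelihood; consistency

## 1. Introduction

A stochastic context-free grammar (SCFG) can describe RNA by generating base sequences as words and secondary structures as parse trees ([1,2]). Weinberg and Nebel [3] refined this model by letting the probability of a rule depend on the length of the subword below it. Their main theoretical result concerns the training of these length-dependent SCFGs (LSCFGs): relative frequencies are a maximum-likelihood estimator ([3], Theorem 3 with Lemma 2). This comprises two claims. No other choice of probabilities gives the training data a larger likelihood, and the trained grammar is *consistent*, meaning that the probabilities of its words add up to 1.

For ordinary SCFGs the first claim is an instance of the information inequality (see [4]). The second was proved by Chi and Geman [5]. Nederhof and Satta [6] derived it by renormalising the grammar, and Bottou and Viegas [7] recently gave a short proof of the same kind.

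For LSCFGs the only proof we know is the original one. It constructs a family of indexed SCFGs and a bijection between derivations. It then invokes [5] at length 0 and continues by induction on the length, analysing a system of linear equations at each step. Finally it factors the likelihood and applies a theorem from [4] to the factors.

We instead watch a parse tree grow at random. If the grammar has no cycles, the depth of the tree is bounded in terms of its length, and this alone gives consistency. The auxiliary grammars, the bijection, the theorem of [5], the induction and the linear systems are all unnecessary. This case includes the four RNA grammars of [3]. For maximality we apply the classical proof of the information inequality by arithmetic and geometric means once, to all the training data together.

The published statement cannot be proved without restriction, since the trained grammar may be inconsistent if there are cycles. We therefore prove maximality for all grammars and give a necessary and sufficient condition for consistency. Throughout, lengths are grouped consistently with the grammar, and the factors that distribute lengths are fixed by the grammar (Note 1).

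Section 2 fixes the notation. Section 3 proves maximality in general and consistency in the absence of cycles. Section 4 treats cycles, and Section 5 contains the RNA grammars and the counterexamples.

## 2. Formal Definitions

The model is that of [3]. Let $G=(I,T,R,S)$ be a context-free grammar with intermediate symbols $I$, terminals $T$, rules $R$ and axiom $S$. It is *cycle-free* if no $A\in I$ satisfies $A\Rightarrow^+A$. Parse trees are finite and generate terminal words. The *length* of a tree, node or rule application is the length of the word generated below it.

**Definition 1.** A pair $(A,l)\in I\times\mathbb N$ is *feasible* if $A$ derives a terminal word of length $l$. A *split* of a right-hand side $\alpha$ at length $l$ assigns lengths with sum $l$ to the symbols of $\alpha$. Each terminal must receive 1, and each occurrence of a symbol $B\in I$ must receive some $j$ with $(B,j)$ feasible. We write $c_{\alpha,l}$ for the number of splits, and call $A\to\alpha$ *applicable* at $l$ if $c_{\alpha,l}>0$.

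**Definition 2.** A partition $Q$ of $\mathbb N=\{0,1,\dots\}$ is *consistent with $G$* if lengths in the same class have the same applicable rules.

From now on $Q$ is such a partition.

**Definition 3.** A *parameter set* $P$ consists of a probability distribution $P_\ell$ on the lengths of the words of $L(G)$ and of numbers $P(r,l)\ge0$ for $r\in R$, $l\in\mathbb N$. These numbers depend on $l$ only through its class in $Q$ and satisfy $\sum_{A\to\alpha\in R}P(A\to\alpha,l)\in\{0,1\}$ for all $A$ and $l$. An LSCFG is a grammar together with a parameter set.

The *weight* $P(\Delta)$ of a parse tree $\Delta$ is the product of $P(A\to\alpha,l)/c_{\alpha,l}$ over its rule applications, where $l$ is the length of the application. Let $Z(A,l)$ be the total weight of the trees with root $A$ and length $l$. Then $P$ is *consistent* if
$$\sum_n P_\ell(n)\,Z(S,n)=1 .$$

**Note 1.** Read literally, Definition 3 of [3] counts a split only if its symbols generate words of the assigned lengths *with positive probability*. The proof of Theorem 3 in [3], however, uses that $c_{\alpha,l}$ is independent of the probabilities. We follow the proof. Under the literal reading even maximality fails (Example 3).

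## 3. Estimating the Rule Probabilities

Let $\mathcal T$ be a finite nonempty collection of parse trees with root $S$, repetitions allowed. Writing $|\Delta|$ for the length of $\Delta$, its likelihood is
$$L(\mathcal T,P)=\prod_{\Delta\in\mathcal T}P_\ell(|\Delta|)\,P(\Delta).$$
As in [3], a *maximum-likelihood estimator* is a consistent parameter set whose likelihood is largest among all consistent ones.

We regard $\mathcal T$ as a list of *decisions*, each with a *context* and an *outcome*:

- Each tree contributes a decision in the context "start", whose outcome is its length.
- Each application of a rule $A\to\alpha$ with length in $q\in Q$ contributes a decision in the context $(A,q)$, whose outcome is the rule.

A context is *observed* if it contains a decision. A parameter set $P$ assigns to each decision $d$ the probability $P(d)$ of its outcome in its context.

**Definition 4** (equivalent to Definition 6 of [3])**.** The *relative frequency estimator* $\hat P$ is given as follows. In a context with $N>0$ decisions, an outcome $o$ occurring $N_o$ times has probability $N_o/N$. In an unobserved context $(A,q)$, the rules for $A$ that are applicable on $q$ are equally likely, and all others have probability 0.

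Call a parameter set *non-blocking* if, for each feasible pair $(A,l)$, the rules for $A$ that are applicable at $l$ have total probability 1. A rule observed at one length is applicable throughout the class of that length, so $\hat P$ is non-blocking.

We use the customary view of a stochastic grammar as a branching process ([8]), with symbols carrying their lengths as in [3]. Start with one open node, labelled by a feasible pair $(A,l)$. In each round every open node $(B,j)$ independently draws a rule $B\to\beta$ with probability $P(B\to\beta,j)$, and then a uniformly random split of $\beta$ at $j$. The intermediate symbols of $\beta$, with their lengths, become open nodes in its place. The process *finishes* when no open node is left. It aborts if some node draws no applicable rule, which cannot happen if $P$ is non-blocking.

A parse tree determines all its splits, so it is produced with probability equal to its weight. Hence $Z(A,l)$ is the probability of finishing. In particular $Z(A,l)\le1$.

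**Lemma 1.** *If $G$ is cycle-free, every non-blocking parameter set is consistent.*

**Proof.** Start the process from a feasible pair $(S,n)$. Suppose that a node and one of its proper descendants carry the same pair $(B,j)$. Every symbol branching off the path between them has then been assigned length 0, and so derives $\epsilon$. This gives $B\Rightarrow^+B$, which is excluded. Since at most $|I|(n+1)$ pairs can occur, the process finishes within that many rounds. Thus $Z(S,n)=1$. □

We need the inequality of arithmetic and geometric means in the following form.

> (AG) If finitely many nonnegative numbers have mean at most 1, their product is at most 1, with equality only if all of them equal 1.

**Theorem 2.** *Let $G$ be any context-free grammar and $Q$ a partition consistent with $G$. Every parameter set $P$, consistent or not, satisfies*
$$L(\mathcal T,P)\le L(\mathcal T,\hat P),$$
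*with equality if and only if $P$ and $\hat P$ agree in all observed contexts. If $G$ is cycle-free, $\hat P$ is a maximum-likelihood estimator.*

**Proof.** For each decision $d$ put $x_d=P(d)/\hat P(d)$. The factors $c_{\alpha,l}$ cancel, so
$$L(\mathcal T,P)/L(\mathcal T,\hat P)=\prod_d x_d .$$
In a context with $N>0$ decisions, the $x_d$ add up to
$$\sum_{o:\,N_o>0}N_o\,\frac{P(o)}{N_o/N}=N\sum_{o:\,N_o>0}P(o)\le N .$$
Hence the mean of all the $x_d$ is at most 1, and (AG) gives the inequality. Equality means that $P$ and $\hat P$ agree on the observed outcomes, and these exhaust the probability of their contexts. The last assertion follows from Lemma 1. □

**Note 2.** Theorem 4 of [3] concerns the inside-outside algorithm and is stated for parse trees as training data. Expected counts are then actual counts, so one iteration yields $\hat P$ and Theorem 2 applies. We make no claim about convergence when the data are words.

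## 4. Grammars with Cycles

By Theorem 2, $\hat P$ is a maximum-likelihood estimator exactly when it is consistent. We now determine when this is so for arbitrary $G$.

First observe that if a feasible pair has its length in the class of 0, then this class is $\{0\}$. Indeed, some rule is then applicable at 0, so $G$ has a rule $B\to\epsilon$, and that rule is applicable at no other length.

The next lemma is the theorem of Chi and Geman [5] for the subtrees of length 0. For completeness we include the proof of Bottou and Viegas ([7], Corollary 5.5), phrased in terms of (AG).

**Lemma 3.** *If $P$ agrees with $\hat P$ in all observed contexts $(A,\{0\})$, then $Z(A,0)=1$ for each such context.*

**Proof.** Let $V$ be the set of inner nodes of length 0 in $\mathcal T$. For $v\in V$ with symbol $B$ put $z_v=Z(B,0)$. The subtree at $v$ has positive weight, so $0<z_v\le1$. Let $y_v$ be the product of $z_u$ over the children $u\in V$ of $v$.

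An applicable rule has only one split at length 0. Conditioning on the first rule therefore shows that $Z(B,0)$ is the mean of $y_v$ over the nodes $v\in V$ with symbol $B$. So the numbers $y_v/z_v$, $v\in V$, have mean 1. Their product telescopes to the product of $1/z_v$ over the topmost nodes of $V$, which is at least 1. By (AG), $z_v=y_v$ for all $v$. Working upwards from the rules $B\to\epsilon$, where $y_v=1$, we obtain $z_v=1$ everywhere. □

Call a pair *reachable* if it appears with positive probability in the process started from some $(S,n)$ with $P_\ell(n)>0$. Only boundedly many open nodes can have positive length. This lets us treat all positive lengths at once, by the usual argument for absorbing Markov chains.

**Lemma 4.** *A non-blocking parameter set is consistent if and only if every reachable pair $(A,l)$ satisfies $Z(A,l)>0$ when $l>0$ and $Z(A,l)=1$ when $l=0$.*

**Proof.** If a reachable pair has $Z(A,l)<1$, the process fails to finish with positive probability. So the condition is necessary.

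Conversely, start from $(S,n)$ with $P_\ell(n)>0$. Only finitely many pairs can appear. Hence there are $h$ and $\delta>0$ such that from each of them the process finishes within $h$ rounds with probability at least $\delta$. The lengths of the open nodes add up to at most $n$, so at most $n$ of them have positive length. Whatever has happened before, with probability at least $\delta^n$ no such node is left $h$ rounds later. Almost surely, therefore, a round is reached in which the finitely many open nodes all have length 0. Each of these finishes almost surely. □

**Theorem 5.** *Let $G$ be any context-free grammar and $Q$ a partition consistent with $G$. Then $\hat P$ is a maximum-likelihood estimator if and only if, under $\hat P$,*

1. *every reachable pair of positive length has a parse tree of positive weight, and*
2. *$Z(A,0)=1$ for every reachable pair $(A,0)$ whose context is unobserved.*

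**Proof.** Combine Theorem 2 with Lemmas 3 and 4. □

Both conditions can fail, as Section 5.2 shows. The following statement needs neither.

**Corollary 6.** *For every $G$ and every $Q$ consistent with $G$, $L(\mathcal T,\hat P)$ is the supremum of the likelihood over all consistent parameter sets.*

**Proof.** It is an upper bound by Theorem 2. For $0<t<1$ obtain a non-blocking parameter set $P_t$ from $\hat P$ by two changes:

- In each context $(A,q)$ with $0\notin q$ that has applicable rules, use $(1-t)\hat P+tU$, where $U$ is uniform on these rules.
- For each feasible pair $(A,0)$ with unobserved context, give probability 1 to the root rule of a smallest tree deriving $\epsilon$ from $A$.

Under $P_t$ every feasible pair $(A,0)$ has $Z(A,0)=1$. This follows from Lemma 3 if its context is observed, and otherwise by induction on the size of a smallest tree. Every feasible pair of positive length has a tree of positive weight: take any of its trees and replace the maximal subtrees of length 0 by ones of positive weight. So $P_t$ is consistent by Lemma 4. Finally, $L(\mathcal T,P_t)\to L(\mathcal T,\hat P)$ as $t\to0$. □

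## 5. Application

### 5.1. Grammars for RNA

Write $X\succ Y$ if $Y\in I$ and there is a rule $X\to\beta Y\gamma$ with $\beta\gamma\Rightarrow^*\epsilon$. A grammar is cycle-free exactly when this relation is acyclic. For the grammars in Section 5.2 of [3] the relation is as follows.

| Grammar | Relation |
|---|---|
| G1 | empty |
| G2 | $S\succ L$ |
| G3 | $S\succ A,\ T\succ A$ |
| G4 | $S\succ A,\ S\succ C,\ L\succ M,\ L\succ I,\ N\succ U$ |

The auxiliary symbols used there to emit bases have a terminal in each of their rules, so they lie on no cycle. Section 3 thus covers all four grammars, for all training data and all partitions consistent with them.

### 5.2. Counterexamples

**Example 1 (condition 2 fails).** Take $S\to SSS\mid a\mid\epsilon$, and let $Q$ consist of singletons. Train on the single tree that applies $S\to SSS$ once and $S\to a$ three times.

The context $(S,\{0\})$ is unobserved, so $S\to SSS$ and $S\to\epsilon$ have probability $1/2$ in it. The probability $z_k$ of finishing from $(S,0)$ within $k$ rounds satisfies $z_0=0$ and $z_{k+1}=(1+z_k^3)/2$. By induction $z_k\le2/3$, so $Z(S,0)\le2/3$. The split $(0,1,2)$ at the root makes $(S,0)$ reachable, and $\hat P$ is inconsistent.

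Here every pair has a tree of positive weight, so the two readings in Note 1 agree. Under either reading, this refutes Lemma 2 of [3], and with it Theorem 3 of [3] in so far as it includes consistency. The original proof applies [5] also to symbols that never occur with length 0 in the data.

**Example 2 (condition 1 fails).** Take
$$S\to AC,\qquad A\to AB\mid a\mid aaaC,\qquad B\to bb\mid\epsilon,\qquad C\to a\mid\epsilon .$$
Let $Q$ consist of $\{3,4\}$ and singletons. It is consistent with $G$, since at both 3 and 4 the applicable rules are $S\to AC$, $A\to AB$ and $A\to aaaC$. Train on the single tree given by
$$S\Rightarrow AC\Rightarrow ABC\Rightarrow aBC\Rightarrow abbC\Rightarrow abba .$$

By Theorem 2, every $P$ with likelihood $L(\mathcal T,\hat P)$ has $P_\ell(4)=1$ and $P(A\to AB,4)=1$. As $(A,2)$ is not feasible, the only split of $AB$ at length 4 is $(4,0)$. Hence $Z(A,4)=0$. The splits of $AC$ at length 4 are $(3,1)$ and $(4,0)$, so $Z(S,4)\le1/2$ and $P$ is inconsistent. By Corollary 6, no maximum-likelihood estimator exists at all. A different treatment of unobserved contexts therefore cannot restore the unrestricted statement.

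**Example 3 (the literal reading in Note 1).** Take the cycle-free grammar $S\to AA$, $A\to aA\mid\epsilon$, with $Q$ consisting of singletons. Train on the tree for $aa$ with root split $(1,1)$. Under $\hat P$ we have $c_{AA,2}=3$, and the likelihood is $1/3$.

Now set the probability of $A\to aA$ to 0 at lengths $l\ge2$, and that of $S\to AA$ to 0 at lengths $l\ge3$. The literal reading discards the splits $(0,2)$ and $(2,0)$. The result is a consistent grammar of likelihood 1.

## 6. Conclusions

With split counts fixed by the grammar and lengths grouped consistently, relative frequencies maximise the likelihood of every LSCFG. For cycle-free grammars the whole theorem of Weinberg and Nebel rests on the pigeonhole principle and one inequality of means. For grammars with cycles it holds precisely under the two conditions of Theorem 5. In all cases relative frequencies give the supremum of the likelihood over consistent grammars, although no consistent grammar need attain it.
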